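\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\title{\LARGE \bf Popov Mirror-Prox for All Mirror Maps at Once,\\
up to a Factor Depending Only on the Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of mirror-prox for a monotone Variational Inequality (VI) depends on a norm and a mirror map, which are selected before the mapping is seen. For every compact convex set $X$ in finite dimension, we show that a single Popov-type method, given only $X$ and a target dual gap, matches the mirror-prox guarantee of every norm and every strongly convex mirror map, up to a factor $O(\Lambda(X))$. Here $\Lambda(X)$ is a martingale constant of the set. The factor is dimension-free for $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$. The method is non-constructive in general, but we give explicit updates with a polylogarithmic factor for products of simplices, the spectral-norm ball, and packing, transportation and centrally symmetric polytopes with polynomially many facets. For deterministic methods some factor is unavoidable: it is $\ln n$ on the simplex in $\R^n$, up to powers of $\ln\ln n$, and at least $n^{1/8}$ on some polytopes in $\R^n$ for large $n$.
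\end{abstract}

\section{Introduction}

Mirror-prox \cite{nem04} is a standard first-order method for monotone Variational Inequalities (VIs), which model saddle points and equilibria of games. With Popov updates \cite{popov} it needs one mapping evaluation per iteration, and Chakraborty and Nedi\'c \cite{cn24} proved that its dual gap after $T$ iterations is at most $2L\Theta/T$. Here $L$ is the Lipschitz constant of the mapping in a chosen norm, and $\Theta$ is the range over the constraint set of a chosen mirror map that is $1$-strongly convex in this norm. The best choice depends on the unknown mapping, and a poor one can inflate $L\Theta$ by a power of the dimension. In the simulations of \cite{cn24}, the entropic map wins on one random game and the Euclidean map wins on another.

Existing methods remove only a part of this choice. The step sizes in \cite{bachlevy,cn25} dispense with problem constants, but the mirror map is given. The work in \cite{vyas} replaces the mirror map by a given operator. The works in \cite{sst,dgj} select a good mirror map once a norm is fixed, using the link between convexity and martingales from \cite{pisier}. AdaGrad \cite{adagrad} and Shampoo \cite{shampoo} tune structured quadratic mirror maps, and the work in \cite{env} adapts to an unknown diagonal Euclidean norm for VIs. Online model selection \cite{fkms} competes with a prescribed list of geometries. The closest work in spirit is \cite{zigzag}, which bounds online regret by an empirical Rademacher complexity in spaces with the unconditional martingale difference (UMD) property. Such bounds belong to the $1/\sqrt T$ regime, and they do not control the movement of the iterates, on which the $1/T$ rate rests. To our knowledge, no earlier method attains the $1/T$ rate while competing with all norms and mirror maps at a polylogarithmic cost on the sets in Table~\ref{tab}.

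\noindent\textbf{Motivations and Contributions:} The reason to use mirror-prox is to exploit the geometry of the problem, so we ask whether this can be done without being told the geometry. Let $X$ be a compact convex set in finite dimension, and let $T_\epsilon(F)$ be the mirror-prox iteration bound for the dual gap $\epsilon$, minimized over all norms and strongly convex mirror maps for the monotone mapping $F$ at hand. {\it We give one method that knows only $X$ and $\epsilon$, and certifies the dual gap $\epsilon$ after $O(1+\Lambda(X)T_\epsilon(F))$ exact mapping evaluations} (Theorem~\ref{thm_main}). A stochastic version holds with one scalar step size to be tuned (Theorem~\ref{thm_rate}).

The method replaces the prox-mapping by a rule with memory that is stable in all norms simultaneously. We show that the optimal constant of such rules is exactly a martingale constant $\Lambda(X)$ (Theorem~\ref{thm_exist}). This result is non-constructive, and we complement it with explicit rules (Theorem~\ref{thm_explicit}). Table~\ref{tab} lists the resulting factors.

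\begin{table}[h]
\centering
\caption{Factor lost against the best norm and mirror map ($m,n\ge2$)}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Set $X$, or any affine image of it & Factor & Rule\\\hline
Product of $m$ simplices in $\R^n$ & $O(\ln^2n\,\ln^3m)$ & explicit\\
Packing polytope in $\R^n$ with $m$ constraints & $O(\ln^2n\,\ln^3m)$ & explicit\\
$n\times n$ transportation polytope & $O(\ln^5n)$ & explicit\\
Centrally symmetric polytope with $2m$ facets & $O(\ln^3m)$ & explicit\\
Spectral-norm ball of $n\times n$ matrices & $O(\ln^3n)$ & explicit\\
$\ell_p$ or Schatten-$p$ ball, $1<p<\infty$ & depends only on $p$ & existence\\
Ball of a unitarily invariant norm on $n\times n$ matrices & $O(\ln^6n)$ & existence\\\hline
\end{tabular}
\end{table}

We also prove that the dependence on $X$ cannot be removed. On the simplex, and on certain polytopes where $\Lambda(X)$ is a power of the dimension, every deterministic method loses a factor $\Lambda(X)$ up to logarithms of this factor (Theorem~\ref{thm_lower}). Finally, our guarantee cannot be obtained by picking the best member of a short list: on the spectral-norm ball, a competitive list of mirror maps must be exponentially long (Theorem~\ref{thm_list}).

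\noindent\textbf{Flow of the paper:} Section~\ref{sec_prob} defines the problem, the benchmark and the prox-rules. Section~\ref{sec_algo} states the method and the explicit rules, which are analyzed in Section~\ref{sec_rates}. Section~\ref{sec_lower} contains the lower bounds, and Section~\ref{sec_conc} concludes.

\noindent\textbf{Notations:} We work in a finite dimensional Euclidean space $E$ with the inner product $\ip{\cdot}{\cdot}$ and its norm $|\cdot|$. For a compact convex set $X$, we let $E_X$ be the linear span of $X-X$, and we let $\|d\|_X=\min\{s\ge0\mid d\in s(X-X)\}$ for $d\in E_X$. For a seminorm $\|\cdot\|$ on $E_X$ and $g\in E$, we write
\[\|g\|_*=\sup\{\ip gd\mid d\in E_X,\ \|d\|\le1\}\in[0,\infty].\]
The probability simplex in $\R^n$ is $\Delta_n$, the spectral norm is $\|\cdot\|_\op$, and $\vee$ is the coordinatewise maximum. The symbols $r_1,r_2,\ldots$ denote independent uniform signs, and $c,C>0$ denote absolute constants.

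\section{Problem, Assumptions and Preliminaries}\label{sec_prob}
This section defines the guarantee that we want to match, and isolates the property of the prox-mapping that has to be made independent of the norm.

\subsection{VI Problem and Assumptions}
The problem VI$(X,F)$ asks for $x^*\in X$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in X$. The next two assumptions are in force throughout.
\begin{assumption}\label{as_set}
The set $X\subset E$ is compact and convex, and has more than one point.
\end{assumption}
\begin{assumption}\label{as_mono}
The mapping $F:X\to E$ is Borel, and $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in X$.
\end{assumption}
As in \cite{nem04,cn24}, accuracy is measured by the dual gap function
\[G(x)=\sup_{u\in X}\ip{F(u)}{x-u}.\]
We do not fix a norm. Instead, we consider all pairs of the following kind.
\begin{definition}
A {\it setup} consists of a seminorm $\|\cdot\|$ on $E_X$ and a continuous function $\psi:X\to\R$ such that, for all $x,y\in X$ and $s\in[0,1]$,
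\begin{equation}\label{eq_sc}
\psi(sx+(1-s)y)\le s\psi(x)+(1-s)\psi(y)-\tfrac12s(1-s)\|x-y\|^2.
\end{equation}
Its {\it range} is $\Theta=\max_X\psi-\min_X\psi$. The mapping $F$ has {\it constants $(L,M)$} in the setup, where $L,M\ge0$, if
\[\|F(x)-F(y)\|_*\le L\|x-y\|+M,\qquad\forall x,y\in X.\]
\end{definition}
An $\alpha$-strongly convex mirror map with the Bregman divergence $B$ and a starting point $x_0$ gives the setup $\psi=B(\cdot,x_0)/\alpha$. For $M=0$ and equal initial iterates, the bound in \cite[Theorem~1]{cn24} is then $2L\Theta/T$. For general $M$, mirror-prox needs $O(1+\Theta L/\epsilon+\Theta M^2/\epsilon^2)$ iterations \cite{jnt}. Our benchmarks are therefore
\[\kappa(F)=\inf L\Theta,\qquad T_\epsilon(F)=\inf\Theta\Big(\frac L\epsilon+\frac{M^2}{\epsilon^2}\Big).\]
The infima run over all setups and all valid constants, with $M=0$ in the first one. In particular, $T_\epsilon(F)\le\kappa(F)/\epsilon$.

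\subsection{Preliminaries and Universal Prox-rules}
Let $\mathcal N$ be the set of seminorms that occur in setups with $\Theta\le1$. For $d_1,\ldots,d_K\in E_X$, define
\[Q(d_1,\ldots,d_K)=\sup_{\|\cdot\|\in\mathcal N}\sum_{k=1}^K\|d_k\|^2.\]
By \eqref{eq_sc} with $s=1/2$, and by scaling, every setup satisfies
\begin{equation}\label{eq_dom}
\|d\|^2\le8\Theta\|d\|_X^2,\qquad\sum_k\|d_k\|^2\le\Theta\,Q(d_1,\ldots,d_K).
\end{equation}
Thus, $Q$ is finite and convex, hence continuous. It does not increase when some of its arguments are deleted. The next lemma bounds $Q$ by a quantity that involves only the set $X$. Its first part is the usual relation between strong convexity and martingale type \cite{pisier,sst}.

\begin{lemma}\label{lem_sign}
(i) For every setup and all martingale differences $e_1,\ldots,e_K$ in $E$ with $S=\sum_k\EE\|e_k\|_*^2<\infty$, we have $\EE\max_{u\in X}\ip{\sum_ke_k}{u}\le\sqrt{2\Theta S}$.

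\noindent(ii) For all $d_1,\ldots,d_K\in E_X$, we have $Q(d_1,\ldots,d_K)\le16\,\EE\|\sum_kr_kd_k\|_X^2$.
\end{lemma}
\begin{proof}
(i) Let $\Omega(\xi)=\max_{x\in X}[\ip\xi x-\psi(x)]$, and let $\hat x$ attain the maximum. By \eqref{eq_sc}, $\ip\xi x-\psi(x)\le\Omega(\xi)-\frac12\|x-\hat x\|^2$ on $X$. Hence,
\[\Omega(\xi+e)\le\Omega(\xi)+\ip e{\hat x}+\tfrac12\|e\|_*^2.\]
Using this conditionally on the past, we obtain $\EE\,\Omega(\tau\sum_ke_k)\le\Omega(0)+\tau^2S/2$ for all $\tau>0$. Since $\Omega(0)=-\min_X\psi$ and $\max_u\ip\xi u\le\Omega(\xi)+\max_X\psi$, the expectation in (i) is at most $\Theta/\tau+\tau S/2$. We minimize over $\tau$.

(ii) Fix $\|\cdot\|\in\mathcal N$ and let $S=\sum_k\|d_k\|^2$. Choose $g_k$ with $\|g_k\|_*\le\|d_k\|$ and $\ip{g_k}{d_k}=\|d_k\|^2$. Let $Y=\max_{x,y\in X}\ip{\sum_kr_kg_k}{x-y}$. Part (i) gives $\EE Y\le2\sqrt{2S}$. The Khintchine--Kahane inequality states that $\EE Y^2\le2(\EE Y)^2$ for any seminorm $Y$ of a sum with random signs \cite{lo}, so $\EE Y^2\le16S$. Therefore,
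\[S=\EE\Big\langle\sum_kr_kg_k,\sum_kr_kd_k\Big\rangle\le4\sqrt S\,\Big(\EE\Big\|\sum_kr_kd_k\Big\|_X^2\Big)^{1/2},\]
which yields (ii).
\end{proof}

Suppose that the prox-mapping of a differentiable setup, started at a minimizer $z_0$ of $\psi$, is applied successively to vectors $\xi_1,\xi_2,\ldots$. Its outputs satisfy $\sum_k\ip{\xi_k}{z_k-u}+\frac12\sum_k\|z_k-z_{k-1}\|^2\le\Theta$ for all $u\in X$. We ask for an inequality of this form in all seminorms of $\mathcal N$ at the same time.

\begin{definition}
A {\it prox-rule} consists of a point $z_0\in X$ and Borel functions $z_k=z_k(\xi_1,\ldots,\xi_k)\in X$, $k\ge1$. It is {\it universal with the constant $\Lambda$} if, for all $K\ge1$, all $\xi_1,\ldots,\xi_K\in E$ and all $u\in X$,
\begin{equation}\label{eq_rule}
\sum_{k=1}^K\ip{\xi_k}{z_k-u}+Q(z_1-z_0,\ldots,z_K-z_{K-1})\le\Lambda.
\end{equation}
\end{definition}
Universal rules pass to affine images with the same constant. Indeed, if $X=AY+a$, we feed $A^\top\xi_k$ to a rule for $Y$ and map its outputs to $X$. Every setup on $X$ pulls back to a setup on $Y$ with the same range, so \eqref{eq_rule} is preserved.

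\section{Popov Mirror-prox Method with a Universal Prox-rule}\label{sec_algo}
Algorithm~\ref{alg_popov} passes to a prox-rule first the old mapping value, as a prediction, and then the error of this prediction. Its evaluations are $g_t=F(y_t)+e_t$, where $e_t=0$ in the exact case. For the fixed entropic prox-mapping on a product of simplices, these are the updates of \cite{cn24}.

\begin{algorithm}[h]
\caption{Popov mirror-prox with a prox-rule}\label{alg_popov}
\begin{algorithmic}[1]
\REQUIRE a prox-rule and a step size $\gamma>0$
\STATE \textbf{Initialize:} $x_0=y_0=z_0$, and evaluate $g_0$ at $y_0$
\FOR{$t=1,\ldots,T$}
\STATE \textbf{Predict:} feed $\xi_{2t-1}=\gamma g_{t-1}$ to the rule, and set $y_t=z_{2t-1}$
\STATE \textbf{Evaluate} $g_t$ at $y_t$
\STATE \textbf{Correct:} feed $\xi_{2t}=\gamma(g_t-g_{t-1})$ to the rule, and set $x_t=z_{2t}$
\ENDFOR
\STATE \textbf{Output:} $y^{(T)}=\frac1T\sum_{t=1}^Ty_t$ and $R_T=\frac1T\max_{u\in X}\sum_{t=1}^T\ip{g_t}{y_t-u}$
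\end{algorithmic}
\end{algorithm}

In the exact case, monotonicity gives $G(y^{(T)})\le R_T$. Thus, $R_T$ is a computable accuracy certificate in the sense of \cite{nor}. We next give two explicit rules. Like an ordinary prox-mapping, each solves one strictly convex problem over $X$ per step.

\subsection{An Entropic Rule}
We write $z=(z^1,\ldots,z^m)$ for the blocks of a point in $(\Delta_n)^m$, where $n\ge2$.
\begin{assumption}\label{as_poly}
We have $X\subseteq(\Delta_n)^m$, and every $d\in E_X$ with $\max_i\|d^i\|_1\le1$ belongs to $X-X$.
\end{assumption}
After an injective affine change of variables, this covers the following sets. Shorter blocks are padded with zeros, and $d_\pm$ denote the positive and negative parts of $d$.
\begin{itemize}
\item {\it Products of simplices.} The vectors $d^i_+$ and $d^i_-$ have equal mass at most one, so adding a common vector puts both in the simplex.
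\item {\it Bounded packing polytopes} $\{x\ge0\mid Ax\le\mathbf 1\}$ with $A\ge0$. Block $i$ lists the numbers $A_{ij}x_j$ and the slack of constraint $i$. The condition on $d$ gives $A(d_++d_-)\le\mathbf1$, so $d_\pm\in X$.
\item {\it Transportation polytopes with positive margins.} The blocks are the normalized rows and columns. The matrices $d_\pm$ have equal margins, not exceeding the prescribed ones, so adding a common nonnegative matrix puts both in $X$.
\item {\it Symmetric polytopes} $\{x\mid|\ip{a_i}x|\le1,\ i\le m\}$, such as the cube. Block $i$ is $\frac12(1+\ip{a_i}x,1-\ip{a_i}x)$, and the condition on $d$ gives $d\in X$.
\end{itemize}

Let $\ell=2\ln(n+1)$, $p^i(z)=z^i+\frac1n\mathbf1$, and $\KL(p,q)=\sum_j(p_j\ln(p_j/q_j)-p_j+q_j)$. The rule starts from any $z_0\in X$, with $w_0^i=p^i(z_0)$ and $h^i_0=1/m$. Writing $p^i_k=p^i(z_k)$, it updates
\begin{equation}\label{eq_ent}
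\begin{aligned}
z_k&=\argmin_{z\in X}\Big\{\ip{\xi_k}z+\frac\Lambda{4\ell}\sum_{i=1}^mh^i_{k-1}\big[\KL(p^i(z),p^i_{k-1})+\KL(p^i(z)\vee w^i_{k-1},w^i_{k-1})\big]\Big\},\\
w^i_k&=w^i_{k-1}\vee p^i_k,\qquad a^i_k=\KL(p^i_k,p^i_{k-1})+\|w^i_k-w^i_{k-1}\|_1,\qquad h^i_k=h^i_{k-1}\Big(1+\frac{a^i_k}{4\ell}\Big).
\end{aligned}
\end{equation}
A block that moves receives a larger weight, as a coordinate does in \cite{env}. The second divergence charges each coordinate for exceeding its running maximum, an idea that we borrow from online covering \cite{bn}. For $X=(\Delta_n)^m$, the update separates over the blocks and reads
\[p^i_{k,j}=\max\Big\{\frac1n,\ \min\Big\{\theta_j,\sqrt{\theta_jw^i_{k-1,j}}\Big\}\Big\},\qquad\theta_j=\tau\,p^i_{k-1,j}\exp\Big(-\frac{4\ell\,\xi^i_{k,j}}{\Lambda h^i_{k-1}}\Big),\]
where the scalar $\tau>0$ makes the entries of $p_k^i$ sum to $2$.

\subsection{A Matrix Rule}
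\begin{assumption}\label{as_mat}
The set $X$ is the intersection of $\{z\mid\|z\|_\op\le1\}$ with a linear subspace of the symmetric $n\times n$ matrices.
\end{assumption}
The spectral-norm ball of rectangular matrices $B$ is covered by using $z=\left[\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right]$. The rule starts from any $z_0\in X$, with $W_0=I/n$, and updates
\begin{equation}\label{eq_mat}
\begin{aligned}
z_k&=\argmin_{z\in X}\Big\{\ip{\xi_k}z+\frac\Lambda8\tr\big(W_{k-1}(z-z_{k-1})^2\big)\Big\},\\
W_k&=W_{k-1}+\tfrac18W_{k-1}^{1/2}(z_k-z_{k-1})^2W_{k-1}^{1/2}.
\end{aligned}
\end{equation}

\section{Convergence Rate Analysis}\label{sec_rates}
We first determine when a universal rule exists. We then verify the explicit rules, and finally derive the rates of Algorithm~\ref{alg_popov}.

\subsection{The Optimal Constant of a Universal Rule}
Define
\[\Lambda(X)=\sup\ \EE\,Q(Z_1-Z_0,\ldots,Z_K-Z_{K-1}),\]
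where the supremum is over all $K$ and all $X$-valued martingales on finite probability spaces. The supremum over $\mathcal N$ lies inside the expectation, so the seminorm is selected after the path is seen.

\begin{theorem}\label{thm_exist}
Let Assumption~\ref{as_set} hold. A universal prox-rule with the constant $\Lambda$ exists if $\Lambda>\Lambda(X)$, and does not exist if $\Lambda<\Lambda(X)$.
\end{theorem}
\begin{proof}
{\it Existence.} We use minimax duality, as in the study of regret in \cite{aabr}. First, allow only inputs with rational coordinates. A rule is then a point in a countable product of copies of $X$, which is compact and convex. Call $(K,\xi_1,\ldots,\xi_K,u)$ a scenario. For each scenario, the left side of \eqref{eq_rule} is a convex continuous function of finitely many coordinates of the rule. By compactness, it suffices to bound it by $\Lambda(X)$ on an arbitrary finite set of scenarios. By the minimax theorem, it suffices to find, for each probability distribution on this finite set, a rule for which the expected left side is at most $\Lambda(X)$.

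Draw a scenario from this distribution, and let $\xi_k$ be a special end symbol for $k>K$. Define the $X$-valued martingale $Z_k=\EE[u\mid\xi_1,\ldots,\xi_k]$, and let the rule output $z_k=Z_k$ on the histories of positive probability. The event $\{k\le K\}$ is determined by $\xi_k$. Hence, each term $\ip{\xi_k}{Z_k-u}$, counted as zero for $k>K$, has zero mean. The expected value of the term $Q$ is at most $\Lambda(X)$, since deleting the increments after time $K$ does not increase $Q$.

This gives a rule with the constant $\Lambda(X)$ for rational inputs. Let $D$ be the Euclidean diameter of $X$. For general inputs, we round $\xi_k$ to a rational grid with an error of at most $2^{-k}(\Lambda-\Lambda(X))/D$. The resulting rule is Borel and satisfies \eqref{eq_rule}.

{\it Optimality.} Take a rule that satisfies \eqref{eq_rule}, an $X$-valued martingale indexed as $Z_1,\ldots,Z_K$, and $\delta>0$. We construct random inputs that make the rule follow the martingale on average. Given $\xi_1,\ldots,\xi_{k-1}$ and $Z_k$, let $a(\xi)=z_k(\xi_1,\ldots,\xi_{k-1},\xi)-Z_k$. By \eqref{eq_rule} with $u=Z_k$, the function $\ip\xi{a(\xi)}$ is bounded above. Set $\zeta_0=0$ and $\zeta_{j+1}=\zeta_j+\delta a(\zeta_j)$, so that
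\[|\zeta_J|^2=2\delta\sum_{j<J}\ip{\zeta_j}{a(\zeta_j)}+\delta^2\sum_{j<J}|a(\zeta_j)|^2.\]
This identity shows that the average of $\ip{\zeta_j}{a(\zeta_j)}$ over $j<J$ is at least $-\delta D^2/2$. It also shows that $|\zeta_J|=O(\sqrt J)$. Hence, for a large $J$, the average of $a(\zeta_j)$, which is $\zeta_J/(\delta J)$, has length at most $\delta$. For such a $J$, we draw $\xi_k$ uniformly from $\zeta_0,\ldots,\zeta_{J-1}$ using fresh randomness.

The martingale property gives $\EE\ip{\xi_k}{z_k-Z_K}=\EE\ip{\xi_k}{z_k-Z_k}\ge-\delta D^2/2$. Moreover, $\bar z_k=\EE[z_k\mid Z_1,\ldots,Z_K]$ satisfies $|\bar z_k-Z_k|\le\delta$. Using \eqref{eq_rule} with $u=Z_K$, deleting the first increment, and applying Jensen's inequality, we obtain
\[\Lambda\ge-K\delta D^2/2+\EE\,Q(\bar z_2-\bar z_1,\ldots,\bar z_K-\bar z_{K-1}).\]
Letting $\delta\to0$ and taking the supremum over the martingales yields $\Lambda\ge\Lambda(X)$.
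\end{proof}

The UMD constant of a normed space is the smallest $\beta$ such that $\EE\|\sum_k\pm d_k\|^2\le\beta^2\EE\|\sum_kd_k\|^2$ for all martingale differences $d_k$ and all fixed signs. If $\beta$ is the UMD constant of $(E_X,\|\cdot\|_X)$, then Lemma~\ref{lem_sign}(ii) gives
\[\Lambda(X)\le16\beta^2<\infty.\]
For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, the constant $\beta$ is bounded in terms of $p$ alone. For the spectral and nuclear norms of $n\times n$ matrices, it is $O(\ln^2n)$; see \cite{hvvw} and the list in \cite{zigzag}.

For the last row of Table~\ref{tab}, we use that $\beta$ does not increase under subspaces and quotients, and that the constant of an $\ell_2$-sum is the largest constant of a summand \cite{hvvw}. The sum $\|d\|_{(k)}$ of the $k$ largest singular values equals $\min\{\|d'\|_{\rm nuc}+k\|d''\|_\op\mid d'+d''=d\}$ \cite{bhatia}, so this norm has $\beta=O(\ln^2n)$. For a unitarily invariant norm, let $\varphi_k$ be the norm of a rank-$k$ orthogonal projection, and let $a_k=\varphi_k\|d\|_{(k)}/k$ for the powers of two $k\le n$. Averaging the top $k$ singular values gives $a_k\le\|d\|$, and splitting them into dyadic groups gives $\|d\|\le\sum_ka_k$. Thus, the norm is equivalent to $(\sum_ka_k^2)^{1/2}$ with distortion $O(\ln n)$, and $\beta=O(\ln^3n)$.

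On the simplex, \eqref{eq_dom} gives $Q\le2\sum_k\|d_k\|_1^2$. By Pinsker's inequality, the increments of any $\Delta_n$-valued martingale satisfy $\EE\sum_k\|d_k\|_1^2\le2\ln n$. Passing to affine images, we find that
\begin{equation}\label{eq_vert}
\Lambda(X)\le4\ln n\quad\text{if $X$ is the convex hull of $n$ points.}
\end{equation}

\subsection{Universality of the Explicit Rules}
\begin{theorem}\label{thm_explicit}
Let Assumption~\ref{as_set} hold.

\noindent(i) Under Assumption~\ref{as_poly}, the rule \eqref{eq_ent} with $\Lambda=2\cdot10^4\,\ell^2\ln^3(em)$ is universal with the constant $\Lambda$.

\noindent(ii) Under Assumption~\ref{as_mat}, the rule \eqref{eq_mat} with $\Lambda=64(4+\ln n)^3$ is universal with the constant $\Lambda$.
\end{theorem}
\begin{proof}
Fix $K$ and $u\in X$, and let $d_k=z_k-z_{k-1}$. Let $H\ge1$ be the final total weight, that is, $H=\sum_ih^i_K$ in (i) and $H=\tr W_K$ in (ii). In both cases we prove
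\begin{equation}\label{eq_two}
\sum_k\ip{\xi_k}{z_k-u}\le\Lambda-\frac{\Lambda H}2\qquad\text{and}\qquad Q(d_1,\ldots,d_K)\le\frac{\Lambda H}2,
\end{equation}
whose sum is \eqref{eq_rule}. We will use the inequality $(1+\ln H)^2\le2H$.

(i) The function $s\mapsto\KL(s\vee w,w)$ is convex and has the continuous derivative $\ln((s\vee w)/w)$. Hence, with coordinatewise logarithms and ratios, the optimality condition for $z_k$ gives
\[\ip{\xi_k}{z_k-u}\le\frac\Lambda{4\ell}\sum_ih^i_{k-1}\Big\langle\ln\frac{p^i_k}{p^i_{k-1}}+\ln\frac{w^i_k}{w^i_{k-1}},\ p^i(u)-p^i_k\Big\rangle.\]
Fix a block, drop its index, and let $v=p(u)$. The entries of $v$, $p_k$ and $w_k$ lie in $[1/n,1+1/n]$, and those of $v$ and $p_k$ sum to $2$. Therefore,
\[V_k:=\KL(v,p_k)+\Big\langle v,\ln\frac{1+1/n}{w_k}\Big\rangle\in[0,2\ell].\]
The three-point identity reads $\ip{\ln(p_k/p_{k-1})}{v-p_k}=\KL(v,p_{k-1})-\KL(v,p_k)-\KL(p_k,p_{k-1})$. Also, $p_k$ and $w_k$ agree in the coordinates where $w_k>w_{k-1}$, so $\ip{\ln(w_k/w_{k-1})}{p_k}\ge\|w_k-w_{k-1}\|_1$. Thus, the inner product for this block is at most $V_{k-1}-V_k-a_k$. Since the weights are nondecreasing and $h_{k-1}a_k=4\ell(h_k-h_{k-1})$, summation by parts gives
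\[\sum_kh_{k-1}(V_{k-1}-V_k-a_k)\le2\ell h_K-4\ell(h_K-1/m).\]
Summing over the blocks proves the first relation in \eqref{eq_two}.

For the second relation, let $A=\sum_ka_k$ in a fixed block. We have $a_k\le\ell+1\le2\ell$, and $\ln(1+s)\ge4s/5$ for $s\in[0,1/2]$. Hence, $A\le5\ell\ln(mH)$, and so
\[(1+A)^2\le25\ell^2\ln^2(em)(1+\ln H)^2\le50\ell^2\ln^2(em)H.\]
Let $s_j^2=\sum_kd_{k,j}^2$. We have $\|w_K\|_1\le2+A$ and $\KL(p,q)\ge\sum_j(p_j-q_j)^2/(2\max\{p_j,q_j\})$. As $w_K$ dominates every $p_k$, the Cauchy--Schwarz inequality gives
\[\Big(\sum_js_j\Big)^2\le\|w_K\|_1\sum_j\frac{s_j^2}{w_{K,j}}\le2A(2+A)\le100\ell^2\ln^2(em)H.\]
Let $q=2\ln(em)$. By the Khintchine and Minkowski inequalities, in each block $(\EE\|\sum_kr_kd_k\|_1^q)^{1/q}\le\sqrt q\sum_js_j$. Bounding a maximum of $q$-th powers by their sum, and using $m^{2/q}\le e$, we obtain
\[\EE\max_i\Big\|\sum_kr_kd^i_k\Big\|_1^2\le200e\,\ell^2\ln^3(em)H.\]
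Assumption~\ref{as_poly} means that $\|d\|_X\le\max_i\|d^i\|_1$ on $E_X$. Since $16\cdot200e<10^4$, Lemma~\ref{lem_sign}(ii) gives the second relation in \eqref{eq_two}.

(ii) Let $|d|_k^2=\tr(W_kd^2)$ and $U_k=W_k-W_{k-1}\succeq0$. The optimality condition for $z_k$ gives
\[\ip{\xi_k}{z_k-u}\le\frac\Lambda8\big(|u-z_{k-1}|_{k-1}^2-|u-z_k|_{k-1}^2-|d_k|_{k-1}^2\big).\]
We have $|u-z_0|_0^2\le4$, $|u-z_k|_k^2-|u-z_k|_{k-1}^2\le4\tr U_k$, and $|d_k|^2_{k-1}=8\tr U_k$. The sum over $k$ is therefore at most $\frac\Lambda8(4H-8(H-1))$, which is the first relation in \eqref{eq_two}.

Next, we bound $\sum_kd_k^2=8\sum_kW_{k-1}^{-1/2}U_kW_{k-1}^{-1/2}$. For $s>0$, let $B_k=W_k+sI$. Since $U_k\preceq W_{k-1}/2$, the matrix $S=B_{k-1}^{-1/2}U_kB_{k-1}^{-1/2}$ satisfies $0\preceq S\preceq I$. Hence, $I-(I+S)^{-1}\succeq S/2$, that is,
\[B_{k-1}^{-1}U_kB_{k-1}^{-1}\preceq2(B_{k-1}^{-1}-B_k^{-1}).\]
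Summing and using $W_K\preceq HI$, we find for every unit vector $v$ that
\[\sum_k|U_k^{1/2}B_{k-1}^{-1}v|^2\le\frac2{1/n+s}-\frac2{H+s}\le2\min\Big\{n,\frac1s,\frac H{s^2}\Big\}.\]
The formula $W^{-1/2}=\frac1\pi\int_0^\infty(W+sI)^{-1}s^{-1/2}ds$ and Minkowski's inequality now give
\[\Big(\frac18\sum_k|d_kv|^2\Big)^{1/2}\le\frac{\sqrt2}\pi\Big(\int_0^{1/n}\frac{\sqrt n}{\sqrt s}\,ds+\int_{1/n}^H\frac{ds}s+\int_H^\infty\frac{\sqrt H}{s^{3/2}}\,ds\Big)=\frac{\sqrt2}\pi\big(4+\ln(nH)\big).\]
Thus, $\|\sum_kd_k^2\|_\op\le2(4+\ln(nH))^2\le4(4+\ln n)^2H$. The matrix Khintchine inequality \cite{tropp} states that
\[\EE\Big\|\sum_kr_kd_k\Big\|_\op^2\le(1+2\lceil\ln n\rceil)\Big\|\sum_kd_k^2\Big\|_\op.\]
Since $\|d\|_X=\|d\|_\op/2$, Lemma~\ref{lem_sign}(ii) gives $Q\le32(4+\ln n)^3H$, as required.
\end{proof}

\subsection{Rates for the Dual Gap Function}
We allow the evaluation errors to be measured in a setup of their own.
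\begin{assumption}\label{as_noise}
The errors $e_t$ are integrable, $\EE[e_t\mid e_0,\ldots,e_{t-1}]=0$, and $\EE(\|e_t\|'_*)^2\le\sigma^2$ for all $t\ge0$, where $\|\cdot\|'$ is the seminorm of some setup with the range $\Theta'$.
\end{assumption}
The next proof uses the cancellation familiar from \cite{rs13,cn24}, with \eqref{eq_rule} in place of the prox inequality.

\begin{theorem}\label{thm_rate}
Let Assumptions~\ref{as_set}, \ref{as_mono} and \ref{as_noise} hold, and let Algorithm~\ref{alg_popov} use a universal rule with the constant $\Lambda$. For every setup in which $F$ has constants $(L,M)$ with $3\gamma L\Theta\le1$, and for all $T\ge1$,
\[\EE\,G(y^{(T)})\le\frac\Lambda{\gamma T}+\gamma\big(M^2\Theta+4\sigma^2\Theta'\big)+\sigma\sqrt{\frac{2\Theta'}T}.\]
With exact evaluations, $G(y^{(T)})\le R_T\le\Lambda/(\gamma T)+\gamma M^2\Theta$.
\end{theorem}
\begin{proof}
The two inputs of iteration $t$ contribute $\gamma\ip{g_t}{y_t-u}+\gamma\ip{g_t-g_{t-1}}{x_t-y_t}$ to the sum in \eqref{eq_rule}. With $Q$ evaluated at the first $2T$ increments, we thus have
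\begin{equation}\label{eq_basic}
\gamma TR_T\le\Lambda-Q+\gamma\sum_{t=1}^T\ip{g_t-g_{t-1}}{y_t-x_t}.
\end{equation}
Let $a_k=\|z_k-z_{k-1}\|$ and $a_0=0$. Then $\|y_t-x_t\|=a_{2t}$ and $\|y_t-y_{t-1}\|\le a_{2t-1}+a_{2t-2}$, so that
\[\ip{g_t-g_{t-1}}{y_t-x_t}\le L(a_{2t-1}+a_{2t-2})a_{2t}+Ma_{2t}+\|e_t-e_{t-1}\|'_*\|y_t-x_t\|'.\]
Relation \eqref{eq_dom} applies to both setups with the same $Q$. It gives
\begin{align*}
\gamma L\sum_t(a_{2t-1}+a_{2t-2})a_{2t}&\le\tfrac32\gamma L\Theta Q\le Q/2,\\
\gamma M\sum_ta_{2t}&\le\gamma M\sqrt{T\Theta Q}\le Q/4+\gamma^2M^2\Theta T,\\
\gamma\sum_t\|e_t-e_{t-1}\|'_*\|y_t-x_t\|'&\le Q/4+\gamma^2\Theta'\sum_t(\|e_t-e_{t-1}\|'_*)^2.
\end{align*}
The terms with $Q$ cancel in \eqref{eq_basic}. This proves the claim for exact evaluations, and in general it yields $\EE R_T\le\Lambda/(\gamma T)+\gamma(M^2\Theta+4\sigma^2\Theta')$. By monotonicity,
\[G(y^{(T)})\le R_T+\frac1T\max_{u\in X}\sum_{t=1}^T\ip{e_t}{u-y_t}.\]
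Since $y_t$ is determined by $e_0,\ldots,e_{t-1}$, we have $\EE\ip{e_t}{y_t}=0$. Lemma~\ref{lem_sign}(i) bounds the mean of the last term by $\sigma\sqrt{2\Theta'/T}$.
\end{proof}

The setups appear only in the analysis. With exact evaluations, the certificate also removes the need to select $\gamma$, which gives our main result.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_set} and \ref{as_mono} hold, let the evaluations be exact, and let $\epsilon>0$ with $T_\epsilon(F)<\infty$. Using a universal rule with the constant $\Lambda$, run Algorithm~\ref{alg_popov} afresh for $T=1,2,4,\ldots$ with $\gamma=2\Lambda/(\epsilon T)$, until $R_T\le\epsilon$. This procedure returns a point with $G(y^{(T)})\le\epsilon$ after at most
\[2+24\,\Lambda\,T_\epsilon(F)\ \le\ 2+24\,\Lambda\,\kappa(F)/\epsilon\]
mapping evaluations. One can take $\Lambda=2\Lambda(X)$ for every $X$, and $\Lambda$ as in Table~\ref{tab} for the sets listed there.
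\end{theorem}
\begin{proof}
If $T>6\Lambda T_\epsilon(F)$, then some setup satisfies $T\ge6\Lambda\Theta(L/\epsilon+M^2/\epsilon^2)$. For this setup $3\gamma L\Theta\le1$, and Theorem~\ref{thm_rate} gives $R_T\le\epsilon/2+\epsilon/3$. Hence, the last run has $T\le\max\{1,12\Lambda T_\epsilon(F)\}$. The runs share the value $F(z_0)$, so together they use $2T$ evaluations. The rules are supplied by Theorems~\ref{thm_exist} and \ref{thm_explicit}.
\end{proof}

With the explicit rules, the iterates depend on $\gamma$ and $\Lambda$ only through $\gamma/\Lambda=2/(\epsilon T)$. The unoptimized constants of Theorem~\ref{thm_explicit} therefore enter the bound but not the method.

\section{Lower Bounds}\label{sec_lower}
We now turn from prox-rules to arbitrary deterministic methods. Define the price of an unknown geometry on $X$ by
\[P(X)=\sup_{T\ge2}\ T\cdot\inf_{\mathcal M}\ \sup_{F}\ G(\hat y).\]
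Here $\mathcal M$ is a deterministic method that evaluates $F$ exactly at $T$ points of $X$ and outputs $\hat y\in X$, and $F$ is monotone with $\kappa(F)\le1$. Theorem~\ref{thm_rate}, with $T-1$ iterations and $\gamma$ approaching $1/3$, shows that
\begin{equation}\label{eq_price}
P(X)\le6\Lambda(X).
\end{equation}
The price does not increase under affine images. Indeed, a mapping on the image pulls back to a monotone mapping with the same dual gap and no larger $\kappa$.

The next lemma uses a resisting oracle \cite{ny} and a bidiagonal chain of the kind used in \cite{ox}. The chain is hidden along a path in a tree. Knowing the path gives a setup with a small range, but each evaluation reveals only one more node.

\begin{lemma}\label{lem_tree}
Let $N\ge3$ and $b=96N^2$, and consider the complete $b$-ary tree of depth $N$. For a non-root node $\nu$ and a leaf $\pi$, let $\chi_\nu(\pi)$ be $1$ if $\nu$ lies on the path to $\pi$, and $0$ otherwise. Suppose that $X$ is the convex hull of points $p_\pi$ indexed by the leaves, and that there are vectors $v_\nu$ with $|\ip{v_\nu}{p_\pi}-\chi_\nu(\pi)|\le1/b$ for all $\nu,\pi$. Then $P(X)\ge(N-1)/(120\ln N)$.
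\end{lemma}
\begin{proof}
Let a method query $y_1,\ldots,y_{N-1}$ and output $y_N$. Let $\nu_0$ be the root and $\eta=1/(32N)$. After seeing $y_t$, we select a child $\nu_t$ of $\nu_{t-1}$ and a vector $\phi_t$ such that
\begin{equation}\label{eq_hide}
\ip{\phi_t}{y_s}=0\quad\forall s\le t,\qquad|\ip{\phi_t}{p_\pi}-\chi_{\nu_t}(\pi)|\le\eta\quad\forall\pi.
\end{equation}
To see that this is possible, equip $E$ with the seminorm $\phi\mapsto\max_{x\in X}|\ip\phi x|$, and let $V=\{y_1,\ldots,y_t\}^\perp$. The quotient $E/V$ is a normed space of dimension at most $N$. By Auerbach's lemma, its norm is at most $\sum_i|f_i(\cdot)|$ for at most $N$ linear functionals $f_i$ of norm one. Every signed sum of the vectors $v_\nu$ over the $b$ children of $\nu_{t-1}$ has seminorm at most $2$, so $\sum_\nu|f_i(v_\nu)|\le2$ for each $i$. Hence, for some child, $v_\nu$ is within $2N/b$ of a vector $\phi_t\in V$. Since $(2N+1)/b\le\eta$, we obtain \eqref{eq_hide}.

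Define $\mu_1(x)=1-\ip{\phi_1}x$, $\mu_k(x)=\ip{\phi_{k-1}-\phi_k}x$ for $2\le k\le N$, and
\[F(x)=-\lambda\sum_{k=1}^N\mu_k(x)\phi_k,\qquad\lambda=\frac1{15\ln N}.\]
By \eqref{eq_hide}, $\mu_k(y_t)=0$ for $k>t$. Thus, $F(y_t)$ depends only on $\phi_1,\ldots,\phi_t$, and it can be returned before the later vectors are selected. With $c_k=\ip{\phi_k}{x-y}$ and $c_0=0$, we have
\[\ip{F(x)-F(y)}{x-y}=\lambda\sum_k(c_k-c_{k-1})c_k\ge\lambda c_N^2/2\ge0,\]
so $F$ is monotone.

Consider the seminorm given by $\|x-y\|=\|\mu(x)-\mu(y)\|_1=\sum_k|c_k-c_{k-1}|$. Then $\|\phi_k\|_*\le1$, so $F$ has constants $(\lambda,0)$. The sequence $\chi_{\nu_k}(\pi)$ is nonincreasing in $k$, and hence $\|\mu(x)\|_1\le1+2N\eta\le2$ on $X$. Let $q=1+1/\ln N\le2$. On $\R^N$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ \cite{bcl}, and $\|\cdot\|_1\le e\|\cdot\|_q$. Therefore, $\psi(x)=\frac12e^2\ln N\,\|\mu(x)\|_q^2$ completes a setup with $\Theta\le15\ln N$, and $\kappa(F)\le1$.

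Finally, let $u$ be the midpoint of $p_{\nu_N}$ and $p_{\pi}$, where $\pi$ is a sibling of the leaf $\nu_N$. By \eqref{eq_hide}, we have $|\mu_k(u)|\le2\eta$ and $|\ip{\phi_k}{u-y_N}|\le2$ for $k<N$. Also, $\mu_N(u)\ge\frac12-2\eta$ and $\ip{\phi_N}{u-y_N}\ge\frac12-\eta$. Hence,
\[G(y_N)\ge\lambda\sum_k\mu_k(u)\ip{\phi_k}{u-y_N}\ge\lambda\Big(\frac14-4N\eta\Big)=\frac\lambda8.\]
The claim follows with $T=N-1$.
\end{proof}

\begin{theorem}\label{thm_lower}
For all sufficiently large $n$, the following statements hold.

\noindent(i) The simplex satisfies $c\ln n/(\ln\ln n)^2\le P(\Delta_n)\le24\ln n$.

\noindent(ii) Some polytope $X\subset\R^n$ satisfies $P(X)\ge n^{1/8}$ and $P(X)\ge c\,\Lambda(X)/\ln^2n$.
\end{theorem}
\begin{proof}
(i) The upper bound follows from \eqref{eq_vert} and \eqref{eq_price}. Let $N$ be the largest integer with $(96N^2)^N\le n$, so that $N$ is of the order $\ln n/\ln\ln n$. Lemma~\ref{lem_tree} applies to the simplex on the leaves, with $p_\pi$ its vertices and $v_\nu=\chi_\nu$. This simplex is an affine image of $\Delta_n$.

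(ii) Let $N=\lceil n^{2/15}\rceil$, and draw the vectors $v_\nu$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, two distinct nodes satisfy $|\ip{v_\nu}{v_{\nu'}}|>1/(bN)$ with probability at most $2\exp(-n/(2b^2N^2))$. There are at most $2b^N$ nodes, and $n\ge CN^7\ln N$ for large $n$. Hence, for some outcome no pair has this property. Let $p_\pi$ be the sum of the $N$ vectors $v_\nu$ along the path to $\pi$. Lemma~\ref{lem_tree} applies to the convex hull $X$ of these points, and gives $P(X)\ge(N-1)/(120\ln N)\ge n^{1/8}$. The second bound follows since $\Lambda(X)\le4N\ln b$ by \eqref{eq_vert}.
\end{proof}

On a single simplex, \eqref{eq_dom} shows that the entropic setup is always within $O(\ln n)$ of the best one, and Theorem~\ref{thm_lower}(i) shows that no deterministic method does much better. On other sets, no fixed choice is competitive, and neither is any short list of choices.

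\begin{theorem}\label{thm_list}
Let $X$ be the spectral-norm unit ball of $n\times n$ matrices, and let $F_v(z)=zvv^\top$ for a unit vector $v\in\R^n$. Each $F_v$ is monotone with $\kappa(F_v)\le1/2$. If a list of setups contains, for every $v$, a member in which $F_v$ has constants $(L,0)$ with $L\Theta\le n/32$, then the list has at least $e^{cn}$ members.
\end{theorem}
\begin{proof}
The mapping $F_v$ is the gradient of $\psi(z)=\frac12|zv|^2$. With the seminorm $\|d\|=|dv|$, this function gives a setup with $L=1$ and $\Theta=1/2$.

Fix a member of the list, and let $S$ be the set of unit vectors for which it gives $L\Theta\le n/32$. Choose a maximal sequence $v_1,\ldots,v_J\in S$ in which each vector is at distance at least $1/2$ from the span of its predecessors. Let $o_1,\ldots,o_J$ be its Gram--Schmidt orthonormalization, and let $d_k=o_ko_k^\top\in X$. Then
\[\frac14\le|d_kv_k|^2=\ip{F_{v_k}(d_k)-F_{v_k}(0)}{d_k}\le\frac n{32\Theta}\|d_k\|^2.\]
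Every signed sum of the matrices $d_k$ has spectral norm one, so Lemma~\ref{lem_sign}(ii) gives $Q(d_1,\ldots,d_J)\le4$. Summing over $k$ and using \eqref{eq_dom}, we obtain $J\le n/2$. By maximality, $S$ lies within distance $1/2$ of a subspace of dimension at most $n/2$. The squared distance from a uniformly random unit vector to such a subspace has mean at least $1/2$. By concentration on the sphere, it is at most $1/4$ with probability at most $e^{-cn}$. Since the sets $S$ cover the sphere, the claim follows.
\end{proof}

In contrast, on the same set the single rule \eqref{eq_mat} is within $O(\ln^3n)$ of every setup.

\section{Conclusions}\label{sec_conc}
We showed that the norm and the mirror map need not be inputs of Popov mirror-prox. On every compact convex set in finite dimension, one method matches the guarantees of all setups up to a factor $O(\Lambda(X))$, and explicit updates achieve a polylogarithmic factor on many standard sets. The constant $\Lambda(X)$ is exactly optimal for universal prox-rules. For arbitrary deterministic methods, we proved that it is nearly optimal on two families of sets, and we do not know whether this holds on every set. Lower bounds for randomized methods, and the value of $\Lambda(X)$ for the strategy polytopes of extensive-form games, are natural next questions.

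\end{document}
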